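# Hierarchical Monte-Carlo Planning with Exponentially Small Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

For Monte-Carlo tree search with two task levels, Vien and Toussaint (2015) stated a bias of order $\ln n/n$ at the root. We give a planner for hierarchies of any depth whose bias after $n$ simulator calls is at most $6e^{-n/\tilde M}$ and whose mean squared error is at most $\tilde M/n$. If level $\ell$ has branching $K_\ell$, horizon $H_\ell$ and action gap $\Delta_\ell$, then $\tilde M$ equals $M=\prod_\ell K_\ell^{H_\ell}\Delta_\ell^{-2}$ times $(2\log_2M)^{O(\sum_\ell H_\ell)}$. It does not depend on the number of states or observations. We assume bounded returns, gaps along the recursively optimal policy and, in POMDPs, exact belief updates. The gaps need not be known unless there are ties. We also prove lower bounds for horizons of at least three and small gaps. For fixed branching and horizons, the bias exponent $n\prod_\ell\Delta_\ell^2$ is optimal up to logarithmic factors among planners with bounded mean squared error. Moreover, the tree sizes of the levels multiply in the cost of planning, whereas the earlier bound adds them.

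## Introduction

A task hierarchy shortens the horizon over which a planner has to search. Vien and Toussaint (2015) used this idea to extend UCT (Kocsis and Szepesvári 2006) and POMCP (Silver and Veness 2010) to MAXQ hierarchies. Their main theorem bounds the bias of the resulting method, H-UCT, by a quantity of order $\ln n/n$ for two levels. The bound involves the branching factors and depths of the trees, but not the number of states.

Hierarchies raise a difficulty that flat planning does not have. A flat Bellman backup is Lipschitz, so a small error at a child causes a small error at its parent. A subtask, however, passes an exit state to its parent. Two subtask policies of nearly equal value can have very different exits. The subtask's best action must therefore be *identified*, and in a large state space this has to be done anew for almost every sample that the parent draws.

In this paper we determine the cost of this nesting. We introduce a planner, H-MLMC, for any number of levels and arbitrary state spaces. For bounded returns and under a gap assumption, its bias decays exponentially in $n$ while its mean squared error is $O(1/n)$ (Theorem 1). On every finite problem, with or without ties, a suitable tolerance gives bias $\exp(-n/\mathrm{polylog}\,n)$ for large $n$ (Corollary 1). Theorem 2 shows that each *level* must cost a factor $\Delta_\ell^{-2}$ and that tree sizes multiply across levels. The upper bounds concern the new planner. The lower bounds apply to H-UCT as well.

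## Related Work

The bound for H-UCT is modelled on that of Kocsis and Szepesvári (2006). Shah, Xie, and Xu (2022) found the proof of the latter incomplete, and proved a rate of $n^{-1/2}$ with polynomial bonuses. Kong and Indelman (2026) obtain polynomial rates in continuous POMDPs. Chang (2024) obtains $\ln n/n$ by running UCB1 over all policies, with a constant exponential in the number of states. UCT itself can have a super-exponentially long transient (Coquelin and Munos 2007; Orseau and Munos 2024).

For flat problems with finite branching, exponentially decaying simple regret is known (Feldman and Domshlak 2014), as are gap-dependent sample bounds (Jonsson et al. 2020). Sparse sampling (Kearns, Mansour, and Ng 2002) and TrailBlazer (Grill, Valko, and Munos 2016) allow infinitely many successors, and the latter needs order $\varepsilon^{-2}$ samples under gap conditions. None of these methods treats subtasks that optimize their own return.

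Recursive optimality is due to Dietterich (2000). Bai, Srivastava, and Russell (2016) study asymptotic convergence of hierarchical tree search. The closest finite-sample result is by Jonsson et al. (2026). It covers two tabular levels, is polynomial in the number of subtask states, and assumes that near-optimal subtask policies have nearly the correct exit law.

Our planner builds on multilevel Monte Carlo (MLMC; Giles 2008). MLMC has been applied to repeatedly nested expectations (Syed and Wang 2023), to Bellman equations (Beck et al. 2023; Meunier, Reisinger, and Zhang 2025), and to one nested indicator (Giles and Haji-Ali 2019). Lemma 1 adapts this technique and serves only as a tool. Our voting step is a variant of the reduction from fixed confidence to fixed budget of Balagopalan et al. (2026).

The hard instances are related to gap-majority composition (Ben-David and Blais 2020), mixtures of coins (Lee and Valiant 2021), and broadcasting on trees (Evans et al. 2000). Analytic continuation is used for estimation lower bounds by Polyanskiy, Suresh, and Wu (2017), among others.

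## Background

### Generative Models

Given a state $x$ and a primitive action, a generative model returns an independent sample of the next state and the reward. In a POMDP, $x$ is the belief and the model includes the exact belief update. The state space is standard Borel and all maps are measurable.

A *planner with budget $n$* makes at most $n$ calls to the model, each at the initial state $x_0$ or at a state returned earlier. It outputs a value estimate $\hat V$ and a first action $\hat a$.

### MAXQ

Primitive actions have level $0$. Tasks have levels $1,\dots,L$, and the root has level $L$. In state $x$, a task $i$ of level $\ell$ has a known ordered list $A_i(x)$ of at most $K_\ell$ children of lower level, where $K_\ell\ge2$. The task repeatedly selects a child and runs it to termination. It stops when its list is empty or after $H_\ell$ selections. A task is never started in a state where its own list is empty.

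The discount is $\gamma\in(0,1]$. Rewards are scaled so that, in any execution of a task, every discounted sum of consecutive rewards lies in $[-1,1]$.

### Hierarchical UCT

Consider two levels, with $(K_2,H_2)=(K,H)$ and $(K_1,H_1)=(K_0,T)$. Theorem 1 of Vien and Toussaint (2015) states that, after $n$ simulations with exploration constant $c$, H-UCT has bias

$$O\big([KHc^2\ln n+K^H+H(TK_0\ln n+K_0^T)]/n\big).\tag{1}$$

One simulation uses at most $HT$ calls to the generative model.

## Recursive Optimality and Action Gaps

A *node* $v=(i,x,h)$ consists of a task, a state and the number of selections left. It is terminal if $h=0$ or $A_i(x)$ is empty. The *outcome* $(R,g,x')$ of running a child consists of its discounted return $R$, the discount $g=\gamma^k$ accumulated over its $k$ primitive steps, and its exit state $x'$.

**Definition 1** *The recursively optimal policy $\pi^*$ is defined from the lowest level upwards. Let $P_a(\cdot\mid x)$ be the law of the outcome of child $a$ under $\pi^*$. Put $V=0$ at terminal nodes, and otherwise*

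$$Q(v,a)=\mathbb E_{P_a(\cdot\mid x)}\big[R+g\,V(i,x',h-1)\big],\qquad V(v)=\max_{a\in A_i(x)}Q(v,a).$$

*Then $\pi^*(v)$ is the first maximizer in $A_i(x)$. We write $v_0=(\mathrm{root},x_0,H_L)$ and $V^*=V(v_0)$.*

Gaps are needed only at nodes that $\pi^*$ visits after a task has been started. Formally, let $\mathcal N$ be a set of nodes with two properties.

- It contains $v_0$, and it contains $(i,x,H_\ell)$ whenever a task $i$ of level $\ell$ is an available child at $x$.
- If $v\in\mathcal N$ is nonterminal, the node reached by running $\pi^*(v)$ lies in $\mathcal N$ almost surely.

The planner has one parameter, a tolerance $\eta\ge0$.

**Assumption 1** *There are $\Delta_1,\dots,\Delta_L\in(0,1]$ such that, at each nonterminal $v\in\mathcal N$ of level $\ell$, every child that is not a maximizer satisfies $Q(v,a)\le V(v)-\Delta_\ell$. In addition, either*

*(a) the maximizer is unique at all these nodes and $\eta=0$, or*

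*(b) $\eta=\Delta_1=\dots=\Delta_L$.*

In case (a) the planner knows nothing about the gaps. Case (b) allows ties.

## Hierarchical Multilevel Planning

H-MLMC has four parts. Algorithm 1 estimates action values within one task, given a way to draw the outcomes of its children. We put $\hat V_j(v)=0$ if $j=0$ or $v$ is terminal. Each occurrence of $\hat V$ below is a fresh recursive call with the same integer $p$.

**Algorithm 1** ESTIMATE$(v,j,p)$, with $v=(i,x,h)$

1. For each $a\in A_i(x)$ and $s=0,\dots,j+1$, average $576\,p\,(j+2)\,4^{j-s}$ independent copies of a variable $Y_s$. To generate one copy, draw an outcome $(R,g,x')$ of $a$ at $x$, put $v'=(i,x',h-1)$, and set
$$Y_0=R,\qquad Y_s=g\big(\hat V_s(v')-\hat V_{s-1}(v')\big)\quad(s\ge1).$$
2. Let $\hat Q_j(v,a)$ be the sum of the $j+2$ averages for $a$, and let $\hat V_j(v)=\max_a\hat Q_j(v,a)$.

For a task with branching $K$ and horizon $H$, Lemma 1 bounds the number of draws by

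$$N(j,p)=4^j\big(721\,Kp\,(j+H+1)^2\big)^H.$$

Algorithm 2 refines the estimates until an action is certified. It obtains outcomes by running the children in the same way.

**Algorithm 2** SELECT and EXECUTE

SELECT$(v,\delta)$: If $v$ has one child, return it. Otherwise, for $j=1,2,\dots$:

1. Put $\delta_j=2^{-j-1}\delta$, $p_j=\lceil\log_2(K/\delta_j)\rceil$ and $N_j=N(j,p_j)$.
2. Run ESTIMATE$(v,j,p_j)$, drawing every outcome by EXECUTE$(\cdot,\cdot,\delta_j/N_j)$.
3. Let $\mathcal C=\{a:\hat Q_j(v,a)\ge\hat V_j(v)-2^{2-j}\}$. If $|\mathcal C|=1$ or $2^{3-j}<\eta$, return the first element of $\mathcal C$.

EXECUTE$(a,x,\delta)$: If $a$ is primitive, call the generative model. Otherwise run task $a$, of horizon $H$, from $x$. Choose each child by SELECT and run it by EXECUTE, both with parameter $\delta/(2H)$. Return the outcome.

The cost of SELECT grows like a high power of $\log(1/\delta)$, because these logarithms multiply through the recursion. We therefore start it only with $\delta=1/8$ and gain confidence by voting.

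**Algorithm 3** VOTE$(v,b)$

For $s=0,1,\dots$:

1. Put $k_s=\lfloor b/(2^{s+1}(s+1)^2)\rfloor$. If $k_s=0$, return the first child.
2. Run $k_s$ independent copies of SELECT$(v,1/8)$. Abort each copy before it exceeds $2^s$ simulator calls.
3. If more than $k_s/2$ copies return the same child, return that child.

A *$b$-rollout* runs the root task from $x_0$ and makes every selection, at every level, by VOTE$(\cdot,b)$. It makes at most $U=\prod_\ell(1+H_\ell)$ selections. A single expensive rollout has small bias, and many cheap rollouts have small variance. A second multilevel sum achieves both.

**Algorithm 4** MAIN$(n)$

1. Put $\hat a=$ VOTE$(v_0,n/2)$ and $m=n/(32U)$. If $m<1$, return $\hat a$ and $\hat V=0$.
2. Let $Z_0$ be the return of a $1$-rollout. For $s\ge1$, let $Z_s$ be the return of a $2^s$-rollout minus that of a $2^{s-1}$-rollout. The two rollouts share their primitive transitions until their selections first differ, and then continue independently.
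3. For $s=0,\dots,\lfloor\log_2m\rfloor$, average $\lceil m/(2^s(s+1)^2)\rceil$ independent copies of $Z_s$. Return $\hat a$ and the sum $\hat V$ of these averages.

## Theoretical Results

Put

$$M=\prod_{\ell=1}^L\frac{K_\ell^{H_\ell}}{\Delta_\ell^2},\qquad \bar H=\sum_{\ell=1}^LH_\ell .$$

**Theorem 1** *There is an absolute constant $C$ such that the following holds with $\tilde M=M(2\log_2M)^{C\bar H}$. Under Assumption 1, for every $n\ge1$, H-MLMC makes at most $n$ simulator calls and satisfies*

$$|\mathbb E\hat V-V^*|\le6e^{-n/\tilde M},\qquad \mathbb E(\hat V-V^*)^2\le\frac{\tilde M}{n},\qquad \Pr\big(\hat a\ne\pi^*(v_0)\big)\le4e^{-n/\tilde M}.$$

The proof is in the supplementary material. Its main step shows that each level multiplies the cost of a decision by about $K_\ell^{H_\ell}\Delta_\ell^{-2}$. A gap is thus paid for once per level, rather than once per step. The branching factors enter through the horizons $H_\ell$ separately, although a trajectory can have $\prod_\ell H_\ell$ steps.

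**Corollary 1** *Suppose that finitely many states are reachable, with ties allowed, and take $\eta=1/\log_2n$. For all sufficiently large $n$, the bias of H-MLMC is at most $6\exp(-n/(\log_2n)^{2L+1})$.*

*Proof.* Restrict the problem to the reachable states. For large $n$, $\eta$ is smaller than every positive difference $V(v)-Q(v,a)$. Assumption 1(b) then holds with $\mathcal N$ the set of all nodes, and $\tilde M=O\big((\log n)^{2L}(\log\log n)^{C\bar H}\big)$. ∎

We now turn to lower bounds. Fix $K_\ell\ge2$, $H_\ell\ge3$ and $\Delta_\ell\le1/8$. Let $\mathcal F$ be the class of finite undiscounted problems with these parameters that satisfy the gap and uniqueness conditions of Assumption 1(a). Put

$$\underline M=64^{-L}\prod_{\ell=1}^L\frac{K_\ell^{H_\ell-2}}{\Delta_\ell^2}.$$

**Theorem 2** *Consider any planner with budget $n$, even one that knows the $\Delta_\ell$. Let $\beta=\sup_{\mathcal F}|\mathbb E\hat V-V^*|$.*

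*(i) $\sup_{\mathcal F}\Pr(\hat a\ne\pi^*(v_0))\ge\frac14e^{-n/\underline M}$.*

*(ii) If $\hat V\in[-1,1]$ and $n\le\Delta_L^2\underline M/8$, then $\beta\ge\Delta_L/4$.*

*(iii) If $\Delta_L\le1/80$ and $\sup_{\mathcal F}\mathbb E(\hat V-V^*)^2\le\sigma^2$ for some $\sigma\ge1$, then*

$$\beta\ge\frac{\Delta_L^2}{4\sigma}\exp\Big(-200\cdot64^L\,n\prod_\ell\Delta_\ell^2\Big).$$

This proof is also in the supplementary material. Part (i) matches the failure exponent of Theorem 1 up to the factor $\prod_\ell K_\ell^2\,(2\log_2M)^{O(\bar H)}$. Part (iii) applies to H-MLMC with $\sigma=1$ once $n\ge\tilde M$. For fixed $L$, $K_\ell$ and $H_\ell$, it matches the bias exponent up to logarithms of the gaps.

Part (ii) bears on the additive form of (1). With two levels and both gaps equal to $1/8$, any average of returns has worst-case bias at least $1/32$ up to $K^{H-2}K_0^{T-2}/512$ calls. Take $K=K_0=2$, $H=T$, a fixed $c$, and the largest number of simulations that is guaranteed to fit this budget. The expression in (1) is then $O(H^32^{-H})$. Hence (1) cannot hold with a constant that depends only on $c$, the gaps and the range of returns.

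## Discussion

Under Assumption 1, the bias of hierarchical planning can be made exponentially small at any depth, independently of the number of states. Theorem 2(ii) shows that a condition on the subtasks is unavoidable. If $L\ge2$ and $\Delta_1\to0$, no fixed budget gives small bias to a bounded estimate, even when the root gap stays fixed.

Several questions remain. We do not determine how the asymptotic bias exponent depends on the branching factors, and we do not claim that the constant in the mean squared error is optimal. Particle approximations of beliefs are not covered. The constants in the algorithms were chosen to simplify the proofs, and we report no experiments.

## Supplementary Material

### Proof of Theorem 1

We use the following inequality (Rio 2009). For $p\ge2$ and independent centered $X_k\in L^p$,

$$\Big\|\sum_kX_k\Big\|_p^2\le(p-1)\sum_k\|X_k\|_p^2.\tag{2}$$

**Lemma 1** *Let $v$ be a nonterminal node of a task with branching $K$ and horizon $H$. Let $j\ge1$ and $p\ge\max(2,\log_2K)$. ESTIMATE$(v,j,p)$ always draws at most $N(j,p)$ outcomes. If these are drawn from the exact laws $P_a$, then*

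$$\Big\|\max_a|\hat Q_j(v,a)-Q(v,a)|\Big\|_p\le2^{-j}.$$

*Proof.* We use induction on $h$. The inductive hypothesis gives $\|\hat V_s(v')-V(v')\|_p\le2^{-s}$ at each successor $v'$. This is trivial for terminal $v'$, and it holds for $s=0$ because $|V|\le1$. Hence $\|Y_s\|_p\le3\cdot2^{-s}$ and $\|Y_s-\mathbb EY_s\|_p\le6\cdot2^{-s}$.

The means telescope to $\mathbb E\hat Q_j(v,a)=\mathbb E[R+g\hat V_{j+1}(v')]$, which is within $2^{-j-1}$ of $Q(v,a)$. By (2),

$$\|\hat Q_j(v,a)-\mathbb E\hat Q_j(v,a)\|_p^2\le p\sum_{s=0}^{j+1}\frac{36\cdot4^{-s}}{576\,p\,(j+2)\,4^{j-s}}=\frac{4^{-j}}{16}.$$

Taking the maximum over $a$ multiplies the $L^p$ norm by at most $K^{1/p}\le2$. The total error is therefore at most $2^{-j-1}+2^{-j-1}$.

For the count, let $T_h(j)$ be one plus the largest number of draws used by $\hat V_j$ with $h$ selections left. Fix $u$ and put $\lambda=721Kp(u+1)^2$. We claim that $T_h(j)\le4^j\lambda^h$ whenever $j+h\le u$. This is clear if $h=0$ or $j=0$. Otherwise, by induction, one copy of $Y_s$ uses at most $\frac54\,4^s\lambda^{h-1}$ draws. Since $j+2\le u+1$,

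$$T_h(j)\le1+720\,Kp\,(j+2)^2\,4^j\lambda^{h-1}\le4^j\lambda^h.$$

Apply the claim with $u=j+H$. ∎

Put $\Lambda=\log_2M$. Then $\Lambda\ge1$, and both $\bar H$ and $\log_2K_\ell$ are at most $\Lambda$.

**Lemma 2** *There is $D\le M(2\Lambda)^{O(\bar H)}$ such that, at every nonterminal $v\in\mathcal N$, SELECT$(v,1/8)$ returns $\pi^*(v)$ within $D$ simulator calls with probability at least $7/8$.*

*Proof.* Let $j_\ell$ be the least $j$ with $2^{3-j}<\Delta_\ell$. Then $2^{j_\ell}\le16/\Delta_\ell$ and $j_\ell\le4+\Lambda/2$. Put $t=c_2\Lambda^2$, with $c_2\ge8$ chosen below.

Suppose SELECT is called at level $\ell$ with $\delta\ge2^{-t}$. For $j\le j_\ell$ we have $p_j\le t+8\Lambda\le2t$ and $j+H_\ell+1\le7\Lambda$. Therefore

$$\sum_{j\le j_\ell}N_j\le B_\ell:=K_\ell^{H_\ell}\Delta_\ell^{-2}(c_1t\Lambda^2)^{H_\ell},\qquad c_1=10^8.\tag{3}$$

Define $\theta_L=1/8$ and $\theta_{\ell-1}=\theta_\ell/B_\ell^3$. Then

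$$\log_2(1/\theta_0)\le3+3\Lambda+3\Lambda\log_2(c_1c_2\Lambda^4)\le t$$

for a sufficiently large absolute constant $c_2$. Thus every $\theta_\ell$ is at least $2^{-t}$. Put $S_0=1$ and $S_\ell=2H_\ell B_\ell S_{\ell-1}$. We prove two statements by induction on $\ell$.

- $(A_\ell)$ Let $v\in\mathcal N$ be a nonterminal node of level $\ell$, and let $\delta\ge\theta_\ell/(2H_\ell)$. With probability at least $1-\delta$, SELECT$(v,\delta)$ returns $\pi^*(v)$ within $B_\ell S_{\ell-1}$ calls.
- $(E_\ell)$ Let $a$ be a child of level at most $\ell$ available at $x$, and let $\delta\ge\theta_\ell$. EXECUTE$(a,x,\delta)$ can be coupled with a sample from $P_a(\cdot\mid x)$ so that, with probability at least $1-\delta$, it returns that sample within $S_\ell$ calls.

Statement $(E_0)$ is immediate. Assume $(E_{\ell-1})$. Since $2H_\ell\le B_\ell$, the parameter in $(A_\ell)$ satisfies $\delta\ge\theta_{\ell-1}\ge2^{-t}$, so (3) applies. Since also $2^{j_\ell+1}\le B_\ell$, each round $j\le j_\ell$ calls EXECUTE with parameter $\delta_j/N_j\ge\theta_{\ell-1}$.

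Couple these calls successively with exact samples. Except with probability $\delta_j$, round $j$ coincides with an exact run of ESTIMATE and costs at most $N_jS_{\ell-1}$. By Lemma 1 and Markov's inequality, that exact run has all errors at most $2^{1-j}$, except with probability $2^{-p_j}\le\delta_j$. These exceptional probabilities sum over $j$ to at most $\delta$.

Outside the exceptional events, $\mathcal C$ contains every maximizer, and each of its members satisfies $Q(v,a)\ge V(v)-2^{3-j}$. If $|\mathcal C|=1$, the answer is therefore correct. In round $j_\ell$, $\mathcal C$ is exactly the set of maximizers. In case (a) of Assumption 1 this set is a singleton. In case (b) the test $2^{3-j}<\eta$ first succeeds in this round, and the first maximizer is returned. Together with (3), this proves $(A_\ell)$.

For $(E_\ell)$, children of level below $\ell$ are covered by $(E_{\ell-1})$. A task of level $\ell$ starts in $\mathcal N$. Apply $(A_\ell)$ and $(E_{\ell-1})$ at each of its at most $H_\ell$ steps. Until the first failure, the run agrees with $\pi^*$ and stays in $\mathcal N$. The total failure probability is at most $\delta$, and the cost is otherwise at most $H_\ell(B_\ell+1)S_{\ell-1}\le S_\ell$.

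Finally, take $D=S_L\le M(2c_1c_2\Lambda^4)^{\bar H}$ and apply $(A_\ell)$ with $\delta=1/8$. ∎

**Lemma 3** *VOTE$(v,b)$ always makes at most $b$ calls. Put $s^*=\lceil\log_2D\rceil$ and $D'=2^{s^*+3}(s^*+1)^2$. At a nonterminal $v\in\mathcal N$, VOTE returns a child other than $\pi^*(v)$ with probability at most $4e^{-b/D'}$.*

*Proof.* The cost is at most $\sum_sk_s2^s\le b\pi^2/12\le b$. If $k_{s^*}=0$, the stated probability bound exceeds one, so assume $k_{s^*}\ge1$.

By Lemma 2, whatever the cutoff, a copy returns a wrong child with probability at most $1/8$. At stage $s^*$ it returns the correct child with probability at least $7/8$. An error requires a wrong majority at some stage $s<s^*$, or the absence of a correct majority at stage $s^*$. By Hoeffding's inequality, the event for stage $s$ has probability at most $e^{-k_s/4}$. Since $k_s\ge2k_{s+1}$, these probabilities sum to at most $3e^{-k_{s^*}/4}\le3e^{1/4}e^{-b/D'}$. ∎

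*Proof of Theorem 1.* The bound for $\hat a$ follows from Lemma 3. If $m<1$, the two bounds for $\hat V$ are trivial once $\tilde M\ge32U$. Assume $m\ge1$ and put $\bar s=\lfloor\log_2m\rfloor$.

A $b$-rollout costs at most $U(b+1)$ calls, so one copy of $Z_s$ costs at most $4U2^s$. Step 3 of MAIN therefore costs at most $4U(m\pi^2/6+2m)\le n/2$. The budget is respected.

Until its first wrong vote, a rollout is an execution of $\pi^*$ and visits only nodes in $\mathcal N$. By Lemma 3, a $b$-rollout departs from $\pi^*$ with probability at most $4Ue^{-b/D'}$.

The expectations of the $Z_s$ telescope, so $\mathbb E\hat V$ is the mean return of a $2^{\bar s}$-rollout. Since $2^{\bar s}\ge n/(64U)$,

$$|\mathbb E\hat V-V^*|\le2\min\big(1,\,4Ue^{-n/(64UD')}\big)\le6e^{-n/M_1},\qquad M_1=64UD'\ln(4U).$$

The last step uses $\min(1,y)\le y^{1/\ln(4U)}$.

For $s\ge1$, $Z_s=0$ unless one of its two rollouts departs from $\pi^*$. Hence $\mathbb EZ_s^2\le4\min(1,8Ue^{-2^{s-1}/D'})$, and this also holds for $s=0$. Let $s_0$ be the least integer with $2^{s_0-1}\ge D'\ln(8U)$. For $s=s_0+k$, the minimum is at most $2^{1-2^k}$. Therefore

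$$\operatorname{Var}\hat V\le\frac1m\sum_s2^s(s+1)^2\,\mathbb EZ_s^2=O\big(U2^{s_0}s_0^2/n\big).$$

The squared bias is at most $36M_1/n$. Finally, $U\le2^{\bar H}$ and $\log_2D=O(\Lambda^2)$. Thus $D'$, $M_1$ and $U2^{s_0}s_0^2$ are all at most $M(2\Lambda)^{O(\bar H)}$. Choosing $C$ large enough completes the proof. ∎

### Proof of Theorem 2

**The instances.** There is one task per level, and the state is the full history. The task of level $\ell$ starts at the entrance of a *room* of level $\ell$, which has a hidden type in $\{0,1\}$.

A *route* is a sequence of primitive actions in $\{2,\dots,K_\ell\}\times\{1,\dots,K_\ell\}^{H_\ell-3}$. The number of routes is $J_\ell\ge K_\ell^{H_\ell-2}/2$. A room of type 1 has one *marked* route, and a room of type 0 has none. The task proceeds as follows.

1. At the entrance, action 1 is *safe*. It pays $\frac12+\Delta_\ell$ and ends the task. Every other action begins a route.
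2. The last step of a route is a *draw*. It leads to a room of level $\ell-1$. That room has type 1 with probability $\frac12+2\Delta_\ell$ if the route is marked, and with probability $\frac12$ otherwise. The earlier steps of the route are deterministic and pay nothing.
3. If $\ell=1$, the draw pays the type of the level-0 room, which we call a *coin*, and the task ends.
4. If $\ell>1$, the draw pays nothing and the task must run its subtask. Let $R'$ be the subtask's return. Let $e=0$ if the subtask chose the safe action, and $e=1$ otherwise. A final primitive action pays $e-R'$.

Any other action leaves the state unchanged and pays nothing. Cumulative rewards stay in $[0,1]$, so the normalization holds.

By induction on $\ell$, $\pi^*$ chooses the safe action exactly in rooms of type 0. The value of a route is therefore its probability of drawing type 1. A room has value $\frac12+\Delta_\ell$ if its type is 0, and $\frac12+2\Delta_\ell$ if its type is 1. Every choice along $\pi^*$ has a unique maximizer and a gap of at least $\Delta_\ell$.

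**Hiding the types.** Fix a large integer $W$. Behind each route of each room of level above 1, place $2W$ rooms with labels $(u,s)\in\{1,\dots,W\}\times\{0,1\}$. Room $(u,s)$ has type $s\oplus\xi_u$. The $\xi_u$ are hidden fair bits, independent across rooms, routes and $u$. Marked routes are chosen independently and uniformly.

A draw picks $u$ uniformly, picks a type $b$ with the prescribed probability, and moves to the room labelled $(u,b\oplus\xi_u)$. Every realization of the hidden variables is a problem in $\mathcal F$, and $V^*$ depends only on the type of the root room.

Sample in advance the indices $u$ used by the at most $n$ draws. They are all distinct except with probability $n^2/W$. Conditionally on this, each bit $\xi_u$ is used at most once. The labels are then independent of the types and can be treated as part of the planner's random seed.

We obtain the *ideal experiment*: each draw opens a fresh independent room, and only coins carry information. We prove the bounds in this experiment, uniformly over planners, and then let $W\to\infty$. Transcripts include the planner's seed.

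**Likelihoods.** For an opened room $j$, let $\lambda_b$ be the probability that a room of type $b$ would produce the coins seen inside $j$, in response to the draws made there. Put

$$\mu_j=\frac{\lambda_1-\lambda_0}{\lambda_1+\lambda_0}\in[-1,1],$$

and put $\mu_j=0$ for unopened rooms. An observed coin has $\mu_j=\pm1$.

Consider the rooms drawn directly from the top room. Given its type and marked route, they are independent, so the likelihood factorizes over them. A room that has type 1 with prior probability $\frac12+z$ contributes the factor

$$\tfrac12(\lambda_0+\lambda_1)(1+2z\mu_j).\tag{4}$$

**Lemma 4** *Let $\mathbb P_b$ be the law of the transcript when a planner with finite budget explores a room of level $\ell$ and type $b$. Let $T$ be the number of coins it sees. Then*

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\chi_\ell\,\mathbb E_0T,\qquad \chi_\ell=\prod_{k\le\ell}\frac{32\Delta_k^2}{J_k}.$$

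*Proof.* We use induction on $\ell$, with $\chi_0=1$. Let $\mathbb P^r$ be the law when route $r$ is marked. Number the rooms drawn on route $r$ in order of opening, and let $T_j$ count the coins seen in the $j$-th. By (4),

$$\frac{d\mathbb P^r}{d\mathbb P_0}=\prod_j(1+4\Delta_\ell\mu_j).$$

Let $\mathbb P^{j,0}$ and $\mathbb P^{j,1}$ be obtained from $\mathbb P_0$ by forcing the type of room $j$. Their densities with respect to $\mathbb P_0$ are $1-\mu_j$ and $1+\mu_j$. In particular $\mathbb E_0\mu_j=0$. Since $-\ln(1+y)\le-y+y^2$ for $|y|\le\frac12$,

$$\mathrm{KL}(\mathbb P_0\|\mathbb P^r)\le16\Delta_\ell^2\sum_j\mathbb E_0\mu_j^2.\tag{5}$$

We claim that $\mathbb E_0\mu_j^2\le2\chi_{\ell-1}\mathbb E_0T_j$. For $\ell=1$ this holds because $\mu_j^2=T_j$. For $\ell>1$, the planner together with a simulation of everything outside room $j$ is a planner for a room of level $\ell-1$. The Hellinger bound $\int(\sqrt{dP}-\sqrt{dQ})^2\le\mathrm{KL}(P\|Q)$, data processing and the inductive hypothesis give

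$$\mathbb E_0\mu_j^2\le\mathbb E_0\big(\sqrt{1+\mu_j}-\sqrt{1-\mu_j}\big)^2\le\mathrm{KL}(\mathbb P^{j,0}\|\mathbb P^{j,1})\le\chi_{\ell-1}\mathbb E^{j,0}T_j\le2\chi_{\ell-1}\mathbb E_0T_j.$$

The last step uses $1-\mu_j\le2$. Insert the claim in (5) and average over the $J_\ell$ routes. Each coin belongs to exactly one route, and $\mathbb P_1$ is the average of the $\mathbb P^r$. Convexity of KL completes the proof. ∎

**Parts (i) and (ii).** At the root, Lemma 4 gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le n/\underline M$.

The Bretagnolle–Huber inequality states that $\mathbb P_0(E)+\mathbb P_1(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_1)}$ for every event $E$ (Tsybakov 2009). Taking $E=\{\hat a\text{ is not safe}\}$ proves (i).

Under the hypothesis of (ii), Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ gives $\mathrm{TV}\le\Delta_L/4$. Hence $|\mathbb E_1\hat V-\mathbb E_0\hat V|\le\Delta_L/2$. The two true values differ by $\Delta_L$, so one of the two biases is at least $\Delta_L/4$.

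In both parts, passing from the ideal experiment to the finite instances changes the bounds by $O(n^2/W)$, which vanishes as $W\to\infty$.

**Part (iii).** Write $\Delta=\Delta_L$. Use rooms with branching 2 and horizon 3, so that each has a single route. Modify the root room so that the safe action pays $\frac12$ and the route draws type 1 with probability $\frac12+z$. For $z\in[-3\Delta,-\Delta]\cup\{\Delta\}$, these problems belong to $\mathcal F$ and have $V^*=\frac12+\max(z,0)$.

Condition on distinct indices and apply the Cauchy–Schwarz inequality on the complementary event. In the ideal experiment the bias is then at most $(\beta+\sigma n/\sqrt W)/(1-n^2/W)$, and the mean squared error is at most $\sigma^2/(1-n^2/W)$. These bounds tend to $\beta$ and $\sigma^2$. It therefore suffices to prove (iii) in the ideal experiment.

Put $z_0=-2\Delta$. For complex $z$, define

$$\mathcal L_z=\prod_j\frac{1+2z\mu_j}{1+2z_0\mu_j},\qquad f(z)=\mathbb E_{z_0}\big[(\hat V-\tfrac12)\mathcal L_z\big],$$

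where $j$ ranges over the rooms drawn at the root. The function $f$ is a polynomial. By (4), $f(z)=\mathbb E_z\hat V-\frac12$ at the real parameters above. Thus $|f|\le\beta$ on $[-3\Delta,-\Delta]$, and $f(\Delta)\ge\Delta-\beta$.

We next bound $f$ off the real line. Suppose the next coin lies in room $j$, whose current statistic is $\mu$ (with $\mu=0$ if nothing has been seen there). Let $q_b$ be the probability that the coin shows 1, given the past and that room $j$ has type $b$. The factor (4) is multiplied by $\psi(z)$ if the coin shows 1 and by $1-\psi(z)$ otherwise, where

$$\psi(z)=q_0+(q_1-q_0)\,\alpha(z),\qquad \alpha(z)=\frac{(1+2z)(1+\mu)}{2(1+2z\mu)}.$$

For complex $z,z'$ with $|z|,|z'|\le\frac14$,

$$|\alpha(z)-\alpha(z')|=\frac{|z-z'|\,(1-\mu^2)}{|1+2z\mu|\,|1+2z'\mu|}\le4|z-z'|.\tag{6}$$

The same formula holds inside a room of level $\ell<L$, whose two types correspond to $z=0$ and $z=2\Delta_\ell$. At level 0 we have $q_1-q_0=1$. By (6), each further level multiplies $|q_1-q_0|$ by at most $8\Delta_\ell$. For the rooms drawn at the root, this gives

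$$|q_1-q_0|\le\kappa:=\prod_{\ell<L}8\Delta_\ell .$$

Moreover $\psi(z_0)\in[\frac14,\frac34]$, since it is a mixture of coin probabilities in that interval.

Let $|z|\le\frac14$. Under $\mathbb P_{z_0}$, observing one more coin multiplies $|\mathcal L_z|^2$ by a factor with conditional mean

$$\frac{|\psi(z)|^2}{\psi(z_0)}+\frac{|1-\psi(z)|^2}{1-\psi(z_0)}=1+\frac{|\psi(z)-\psi(z_0)|^2}{\psi(z_0)(1-\psi(z_0))}\le1+86\,\kappa^2|z-z_0|^2.$$

At most $n$ coins are seen. If $|z-z_0|\le17\Delta$, then $|z|\le19\Delta<\frac14$, and the Cauchy–Schwarz inequality gives

$$|f(z)|\le\sigma\exp\big(43\cdot289\,n\kappa^2\Delta^2\big)\le A:=\sigma\exp\Big(200\cdot64^L\,n\prod_\ell\Delta_\ell^2\Big).$$

Finally, let $\phi(w)=f\big(z_0+\frac\Delta2(w+1/w)\big)$, and choose $\rho>1$ with $\rho+1/\rho=6$. Then:

- On $|w|=1$, the argument of $f$ lies in $[-3\Delta,-\Delta]$, so $|\phi|\le\beta$.
- On $|w|=\rho^2$, the argument is within $\frac\Delta2(\rho^2+\rho^{-2})=17\Delta$ of $z_0$, so $|\phi|\le A$.
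- At $w=\rho$, we have $\phi(\rho)=f(\Delta)$.

Hadamard's three-circles theorem says that $\log\max_{|w|=r}|\phi(w)|$ is convex in $\log r$. Hence $|f(\Delta)|^2\le\beta A$.

If $\beta\le\Delta/2$, then $f(\Delta)\ge\Delta/2$, and so $\beta\ge\Delta^2/(4A)$. If $\beta>\Delta/2$, the same inequality holds because $A\ge1$. This proves (iii). ∎
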